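# A SQUARE-ROOT DEPTH LAW FOR SMOOTH NONCONVEX GRAPH ENERGIES UNDER UNRESTRICTED LOCAL COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Does nonconvexity make a graph energy require more message-passing layers? We consider $L$-smooth energies with nearest-neighbor interactions and finite initial gap $\Delta$. Algorithms have unrestricted local computation, unbounded messages and shared randomness, and their guarantees hold in expectation. On graphs with at most $n$ vertices, the worst-case depth needed to obtain half the energy decrease of $T$ gradient steps is $\Theta(\min\{T,\sqrt T\log n\})$, for $T$ between a constant and $n$. Depth $O(\sqrt{L\Delta}\,\varepsilon^{-1}\log n)$ suffices for gradient norm $\varepsilon$. Under a Polyak–Łojasiewicz inequality with condition number $\kappa$, depth $O(\sqrt\kappa\log n\log(1/\varepsilon))$ suffices for relative gap $\varepsilon$. The corresponding first-order oracle complexities are $L\Delta/\varepsilon^2$ and $\kappa\log(1/\varepsilon)$. On graphs excluding a fixed minor the factor $\log n$ disappears, and the bounds match those forced by convex quadratics on a path. On bounded-degree graphs of unrestricted size, no local algorithm improves on the worst-case depth of gradient descent by more than a constant factor.

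## 1 INTRODUCTION

One gradient step on a graph energy costs one round of communication. A convergence rate for gradient descent is therefore an upper bound on depth. For strongly convex energies, momentum replaces the condition number $\kappa$ by $\sqrt\kappa$ (Nesterov, 2004). Without convexity, first-order methods admit no such acceleration. In high dimension they need $\Omega(L\Delta/\varepsilon^2)$ gradients to find an $\varepsilon$-stationary point (Carmon et al., 2020). Deterministic ones need $\Omega(\kappa\log(1/\varepsilon))$ gradients under the Polyak–Łojasiewicz (PŁ) inequality (Yue et al., 2023).

Anonymous (2027) computed exact depths for sourced Dirichlet energies. That paper also pointed out that the oracle bounds do not imply depth bounds, since a local algorithm may compute anything from the data it has received. This leaves the depth of nonconvex energy minimization undetermined. We show that the oracle rates fail as depth bounds by a full square root, up to a factor $\log n$, and that they become valid again on exponentially large graphs.

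**Why a square root appears.** Nonconvex gradient descent can carry information across order $T$ edges in $T$ steps, so a shallow algorithm cannot reproduce its iterates. It can still compete in energy. Let each vertex follow the gradient trajectory until its own random stopping time, and give all these times the same distribution. The first-order effects of stopping then average exactly to a fraction of the true descent. Only the squared lag between neighbors remains.

**Contributions and scope.** The table gives worst-case depths up to absolute constants. The parameters $T$ and $\kappa$ exceed a constant, and in the last two columns they are at most $n$.

| Task | Gradient descent | Planar graphs | At most $n$ vertices: lower bound | At most $n$ vertices: upper bound |
|---|---|---|---|---|
| Half the decrease of $T$ steps | $T$ | $\sqrt T$ | $\min\{T,\sqrt T\log n\}$ | $\min\{T,\sqrt T\log n\}$ |
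| Squared gradient $L\Delta/T$ | $T$ | $\sqrt T$ | $\min\{T,\sqrt{T\log n}\}$ | $\min\{T,\sqrt T\log n\}$ |
| Small constant relative gap, PŁ | $\kappa$ | $\sqrt\kappa$ | $\min\{\kappa,\sqrt{\kappa\log n}\}$ | $\min\{\kappa,\sqrt\kappa\log n\}$ |

*(i) Algorithms.* The upper bounds (Theorems 3.3 and 4.2, Corollary 4.1) do not depend on the degree or on the dimension of the vertex variables. *(ii) Lower bounds.* Theorems 3.5 and 4.4 apply to every local algorithm. They use degree at most eight and two real variables per vertex. *(iii) Cost.* We count rounds only. The algorithms solve nonconvex problems inside clusters and need not be computationally efficient. Appendix A discusses earlier work.

## 2 PROBLEM AND LOCAL MODEL

### 2.1 Smooth graph energies

Let $G=(V,E)$ be a finite connected graph, and let $B(v,t)$ be the hop ball of radius $t$. A state is $x=(x_v)_{v\in V}$ with $x_v\in\mathbb R^d$, where $d$ is arbitrary. For $A\subseteq V$, the vector $1_Ax$ is $x$ with its coordinates outside $A$ set to zero. The letter $C$ denotes absolute constants, which may change between uses.

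A *graph energy* is a differentiable function $F$ with $F_\star=\inf F>-\infty$ such that $\nabla_vF(x)$ depends only on the coordinates in $B(v,1)$. Sums of vertex, edge and clique terms have this dependence. We assume that $F$ is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz. The initial state is $x^0$, and $\Delta=F(x^0)-F_\star$. We call $F$ *$\kappa$-PŁ* if

$$\|\nabla F(x)\|^2\ge \frac{2L}{\kappa}\,(F(x)-F_\star)\quad\text{for all }x .$$

Gradient descent is $x^{t+1}=x^t-\nabla F(x^t)/L$. Write $\delta_T=F(x^0)-F(x^T)$. A *curve* is a continuous piecewise linear path of states. We record the standard descent estimate in the form used later.

**Proposition 2.1 (Descent geometry).** *Let $\gamma$ be the curve on $[0,T]$ that interpolates $\gamma(t)=x^t$ at integer times. Then $F\circ\gamma$ is nonincreasing and $L\int_0^T\|\dot\gamma\|^2\le2\delta_T$. If $F$ is $\kappa$-PŁ, each step multiplies the gap by at most $1-1/\kappa$.*

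*Proof.* Put $g=\nabla F(x^t)$. For $0<s<1$, smoothness gives $-\frac{d}{ds}F(x^t-sg/L)\ge(1-s)\|g\|^2/L$. The step therefore lowers $F$ monotonically, by at least $\|g\|^2/(2L)$. All claims follow. □

### 2.2 Local algorithms

We use the model of Anonymous (2027), with the local part of the energy in place of the source value. Vertex $v$ receives $x_v^0$ and the function $\nabla_vF$. All vertices know $G$, $L$ and the parameters of the task. They share random bits that are independent of the input.

**Definition 2.2 ($K$-local algorithm).** *An algorithm with output $X$ is $K$-local if each $X_v$ is a function of the shared data and the inputs of the vertices in $B(v,K)$.*

This corresponds to $K$ rounds of the LOCAL model (Linial, 1992). Depths add under composition. We consider three guarantees:

$$
\begin{aligned}
\text{(gd)}\quad&\mathbb E[F(x^0)-F(X)]\ge\delta_T/2 &&\text{for every }F,\\
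\text{(st)}\quad&\mathbb E\|\nabla F(X)\|^2\le L\Delta/T &&\text{for every }F,\\
\text{(pl)}\quad&\mathbb E[F(X)-F_\star]\le\varepsilon\Delta &&\text{for every $\kappa$-PŁ }F.
\end{aligned}
$$

For a graph class $\mathcal G$, let $K^{\rm gd}_{\mathcal G}(T)$, $K^{\rm st}_{\mathcal G}(T)$ and $K^{\rm pl}_{\mathcal G}(\kappa,\varepsilon)$ be the least depths at which these are achievable on every graph of $\mathcal G$. By scaling, they do not depend on $L$. A subscript $n$ denotes the class of connected graphs with at most $n$ vertices.

Gradient descent gives the upper bounds $T$, $O(T)$ and $O(\kappa\log(1/\varepsilon))$, the last for $\varepsilon\le1/2$. For (st), it returns a uniformly random iterate.

### 2.3 Padded partitions

Given a partition of $V$ into *clusters*, let $D_v\in\{1,2,\dots,\infty\}$ be the distance from $v$ to the complement of its cluster. We call $G$ *$\beta$-padded*, with $\beta\ge1$, if for every integer $K\ge1$ there is a random partition into clusters of $G$-diameter at most $K$ such that

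$$\Pr[D_v\le t]\le\beta t/K\qquad(v\in V,\ t>0).\tag{1}$$

We use two published facts. Every graph with at most $n$ vertices is $O(\log n)$-padded (Calinescu et al., 2005). Every graph with no $K_h$ minor is $O(h^2)$-padded (Klein et al., 1993; Fakcharoenphol & Talwar, 2003).

A vertex is in the *core* if $D_v\ge2$. A *core curve* moves only core coordinates. For a core curve $y$ and a cluster $Z$, let $y^Z$ start at $y(0)$ and perform only the movements inside $Z$. All neighbors of a core vertex lie in its cluster, so

$$\frac{d}{dt}F(y)=\sum_Z\frac{d}{dt}F(y^Z),\qquad\|\dot y\|^2=\sum_Z\|\dot y^Z\|^2.\tag{2}$$

The terms for $Z$ are determined by the inputs and coordinates in $Z$. Every vertex of $Z$ can collect these in $K$ rounds.

## 3 LOCALIZATION AND THE DEPTH OF GRADIENT DESCENT

### 3.1 Localizing a trajectory on a general graph

Fix a random partition satisfying (1) and a number $\tau$ with $8\beta/K\le\tau\le1/2$. The contributions of individual vertices to an energy change may have either sign and may be much larger than their sum. We therefore need all vertices to be active with exactly the same probability.

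**Lemma 3.1 (Uniform thresholds).** *There are random variables $\theta_v$, defined jointly with the partition, such that each $\theta_v$ is uniform on $[0,1]$, $|\theta_u-\theta_v|\le\tau$ on every edge, and $\theta_v\ge1-\tau$ outside the core.*

*Proof.* Put $b=\beta/K$ and $\widehat D_v=\min\{D_v,1/b\}$. Then $\Pr[\widehat D_v\le t]\le bt$ for all $t>0$. Draw one independent $U$ uniformly from $[1/2,1]$ and set $\xi_v=U\widehat D_v$. The density of $\xi_v$ at $s>0$ is

$$\mathbb E\Big[\frac{2}{\widehat D_v}\,\mathbf 1\{s\le\widehat D_v\le2s\}\Big]\le\frac2s\cdot2bs=4b .$$

Thus $h_v(s)=\Pr[\xi_v>s]$ is $4b$-Lipschitz on $\mathbb R$, and $\theta_v=h_v(\xi_v)$ is uniform.

On an edge $uv$ we always have $|\xi_u-\xi_v|\le1$. Indeed, either $D_u,D_v$ are distances to the same set, or both equal one. It follows that $h_u(s)\le h_v(s-1)\le h_v(s)+4b$, and symmetrically. Hence $|\theta_u-\theta_v|\le8b\le\tau$. Outside the core, $\xi_v\le1$, so $\theta_v\ge h_v(0)-4b=1-4b$. □

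**Lemma 3.2 (Nonlinear localization).** *Let $\gamma$ be a fixed curve on $[0,S]$. Let $p:[0,S]\to[0,1-\tau]$ be continuously differentiable with $p'\le-\alpha<0$. There is a random core curve $y$ with $y(0)=\gamma(0)$ such that $\mathbb E\|\dot y(t)\|^2=p(t)\|\dot\gamma(t)\|^2$ almost everywhere and*

$$\int_0^S\Big|\,\mathbb E\,\frac{d}{dt}F(y)-p\,\frac{d}{dt}F(\gamma)\Big|\,dt\le\frac{L\tau^2}{\alpha}\int_0^S\|\dot\gamma\|^2dt .\tag{3}$$

*Proof.* Set $A_t=\{v:\theta_v<p(t)\}$ and $\dot y(t)=1_{A_t}\dot\gamma(t)$. The sets $A_t$ decrease and lie in the core. Each vertex belongs to $A_t$ with probability $p(t)$, which proves the first identity.

Fix $t$ and define

$$I=\{v:p(t)-\tau\le\theta_v<p(t)\},\qquad O=\{v:p(t)\le\theta_v<p(t)+\tau\}.$$

Every edge leaving $A_t$ runs from $I$ to $O$, and $y(t)=\gamma(t)$ on $A_t$. Put $z=\gamma(t)+1_O(y(t)-\gamma(t))$. For $v\in A_t$, we have $\nabla_vF(y(t))=\nabla_vF(z)$. For $v\in A_t\setminus I$, this also equals $\nabla_vF(\gamma(t))$. Therefore

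$$\frac{d}{dt}F(y)=\langle1_{A_t}\dot\gamma,\nabla F(\gamma)\rangle+\langle1_I\dot\gamma,\nabla F(z)-\nabla F(\gamma)\rangle .$$

The first term has mean $p\,\frac{d}{dt}F(\gamma)$.

Let $h=\tau/\alpha$. A vertex of $O$ belongs to $A_s$ whenever $0\le s\le t-h$. By Cauchy–Schwarz,

$$\|z-\gamma(t)\|^2\le h\int_{(t-h)_+}^t\|1_O\dot\gamma(s)\|^2ds .$$

The second term has modulus at most $\frac{Lh}{2}\|1_I\dot\gamma(t)\|^2+\frac{L}{2h}\|z-\gamma(t)\|^2$. Each of $I$ and $O$ contains a given vertex with probability at most $\tau$. The expected modulus is therefore at most

$$\frac{L\tau}{2}\Big(h\|\dot\gamma(t)\|^2+\int_{(t-h)_+}^t\|\dot\gamma(s)\|^2ds\Big).$$

Integration over $t$ gives (3). □

The curve $y$ depends on global information. It is used only to certify that the clusters have good moves available.

### 3.2 Minimization on clusters

> **CLUSTERMIN at depth $K\ge16\beta$.**
> **Partition:** Draw a partition satisfying (1), and put $\tau=8\beta/K$.
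> **Optimize:** Each cluster chooses a displacement of its core that achieves at least $1-\tau$ times the supremum of the possible energy decreases.
> **Output:** Apply all displacements.

Each supremum is finite and nonnegative, so a choice exists. All vertices of a cluster use the same fixed selection rule.

**Theorem 3.3 (Square-root depth).** *On a $\beta$-padded graph, CLUSTERMIN satisfies, for every $L$-smooth graph energy and every integer $T\ge1$,*

$$\mathbb E[F(x^0)-F(X)]\ge\Big(1-\frac{40\beta\sqrt T}{K}\Big)\delta_T .$$

*In particular, depth $\lceil80\beta\sqrt T\rceil$ achieves (gd).*

*Proof.* By (2), the decreases of the clusters add, so the energy never increases. We may thus assume $5\tau\sqrt T<1$. Apply Lemma 3.2 to the curve of Proposition 2.1, with $\alpha=\tau/\sqrt T$ and $p(t)=1-\tau-\alpha t\ge1-2\tau\sqrt T$. Since $F\circ\gamma$ is nonincreasing,

$$\mathbb E[F(x^0)-F(y(T))]\ge(1-2\tau\sqrt T)\delta_T-\frac{2\tau^2}{\alpha}\delta_T=(1-4\tau\sqrt T)\delta_T .$$

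For every partition, the algorithm obtains at least $1-\tau$ times the decrease of any core displacement, including $y(T)-x^0$. Its expected decrease is at least $(1-5\tau\sqrt T)\delta_T$. □

### 3.3 A matching lower bound

The hard instances hide a direction of descent in an expander. For each prime $q\equiv1\pmod{20}$, Lubotzky et al. (1988) construct a 6-regular graph $H$ with $N=q(q^2-1)/2$ vertices and girth at least $2\log_5q$. Apart from the simple eigenvalue $6$, its adjacency matrix $A_H$ has all eigenvalues of modulus at most $2\sqrt5<5$.

For large $n$, the prime number theorem in progressions allows $n^{1/4}\le N\le n^{1/3}$. Fix such an $H$ and put $r=\lfloor c_1\log n\rfloor$. For a small absolute constant $c_1\in(0,1/2]$, balls of radius $r$ induce trees, and balls of radius $2r$ have at most $N/2$ vertices.

Identify $\mathbb R^2$ with $\mathbb C$. Let $\Pi$ be the orthogonal projection of $\mathbb C^{V(H)}$ onto the real constant vectors. For $y=a+\mathrm ib$, the eigenvalue bound gives

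$$Q(y):=\sum_{uv\in E(H)}|y_u-\bar y_v|^2=a^\top(6I-A_H)a+b^\top(6I+A_H)b\ge\|y-\Pi y\|^2.\tag{4}$$

Let $(\zeta_v)_{v\in V(H)}$ be independent uniform cube roots of unity.

**Lemma 3.4 (Hidden phases).** *Suppose each $X_v\in\mathbb C$ is a function of the products $\zeta_u\zeta_w$ over the edges $uw$ inside $B_H(v,r)$. Then $Y_v=\bar\zeta_vX_v$ satisfies $\mathbb EY_v=0$ and $\mathbb EQ(Y)\ge\frac12\mathbb E\|Y\|^2$.*

*Proof.* Let $\omega=e^{2\pi\mathrm i/3}$. Multiply the phases by $\omega$ on the even levels of the tree $B_H(v,r)$, and by $\bar\omega$ on its odd levels. This preserves their law and $X_v$, but multiplies $Y_v$ by $\bar\omega$. Hence $\mathbb EY_v=0$.

Variables $Y_u,Y_v$ at distance greater than $2r$ are independent. Consequently

$$\mathbb E\|\Pi Y\|^2\le\frac1N\,\mathbb E\Big|\sum_vY_v\Big|^2\le\frac1N\sum_{\operatorname{dist}(u,v)\le2r}\frac{\mathbb E|Y_u|^2+\mathbb E|Y_v|^2}{2}\le\frac12\mathbb E\|Y\|^2 .$$

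Now apply (4). □

In our constructions every vertex $a$ has an *owner* $o(a)\in V(H)$. We define an energy $F(y)$ and present the algorithm with

$$F_\zeta(x)=F(y),\qquad y_a=\bar\zeta_{o(a)}x_a,\qquad x^0=0.\tag{5}$$

This rotation preserves smoothness, the PŁ constant, $\Delta$ and $\delta_T$. The energies have three kinds of terms.

- An *invariant term* involves one owner and is unchanged when all its variables are multiplied by $\omega$. It does not depend on $\zeta$.
- A *twisted term* is a multiple of $|y_a-\bar y_b|^2=|x_a-\zeta_{o(a)}\zeta_{o(b)}\bar x_b|^2$, where the owners are adjacent in $H$. It reveals only their product.
- A *source term* involves a single vertex and may reveal its phase.

**Theorem 3.5 (Depth of gradient descent).** *There is an absolute constant $T_0$ such that, for all integers $T_0\le T\le n$,*

$$\boxed{K^{\rm gd}_n(T)=\Theta\big(\min\{T,\ \sqrt T\log n\}\big).}$$

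*The lower bound holds with maximum degree seven and $d=2$.*

*Proof.* Gradient descent and Theorem 3.3 give the upper bound. For the lower bound, fix integers $K\ge0$ and $\ell\ge1$, and put $m=K+1$.

*Construction.* Orient $H$ and replace each edge $uv$ by a path $u=a_0,a_1,\dots,a_\ell=v$, whose interior is owned by $u$. The subdivided graph has at most $3N\ell$ vertices. Define

$$\mathcal E(y)=\frac12\sum_{uv}\Big(\sum_{j=1}^{\ell-1}|y_{a_{j-1}}-y_{a_j}|^2+|y_{a_{\ell-1}}-\bar y_v|^2\Big)\ge\frac{Q(y|_{V(H)})}{2\ell}.$$

Attach to each $v\in V(H)$ a pendant path $v_0,v_1,\dots,v_m=v$, owned by $v$. Put

$$\phi(z)=\frac{z}{\sqrt{1+|z|^2}},\qquad W(s)=7\int_0^s\min\big\{t,\ \sqrt m,\ ((2T+1)\sqrt m-t)_+\big\}\,dt,$$

$$F(y)=\mathcal E(y)-\sum_{v\in V(H)}\Big[\operatorname{Re}\phi(y_{v_0})+\sum_{i=1}^m\operatorname{Re}\big(\phi(y_{v_{i-1}})\overline{\phi(y_{v_i})}\big)+W(|y_v|)\Big].$$

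This energy is bounded below, and $F(0)=0$. Each term has a $C$-Lipschitz gradient, and each variable occurs in boundedly many terms. So $F$ is $L$-smooth for an absolute integer $L\ge7$. Its only source terms are at the vertices $v_0$.

*Gradient descent.* Since $F$ is invariant under conjugation, the iterates are real. A step on $\mathcal E$ takes convex combinations of neighboring values. At nonnegative states, the remaining terms add between $0$ and $2\sqrt m$ to each coordinate. Thus all coordinates stay in $[0,2T\sqrt m]$ through step $T$. On this range, $W'(s)=7\min\{s,\sqrt m\}$.

The coordinates $y_{v_i}$ with $i<m$ never decrease. On the real line, $\phi(1)\phi'(s)\ge1/4$ for $s\in[0,1]$. Hence $y_{v_0}$ reaches one within $4L$ steps, and each later $y_{v_i}$ with $i<m$ does so within $4L$ steps of its predecessor. From step $4Lm$ on, the update at $v\in V(H)$ satisfies

$$y_v^+\ge\Big(1-\frac6L\Big)y_v+\frac7L\min\{y_v,\sqrt m\}+\frac{\mathbf 1\{y_v\le1\}}{4L}\ge\min\Big\{y_v+\frac1{4L},\ \sqrt m\Big\}.$$

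Therefore $y_v\ge\sqrt m$ from step $8Lm$ through step $T$.

The real partial derivatives of $\mathcal E$ sum to zero. During these steps, those of $-F$ consequently sum to at least $7N\sqrt m$ over the subdivided graph. Cauchy–Schwarz gives $\|\nabla F\|^2\ge16mN/\ell$. If $T\ge16Lm$, we obtain

$$\delta_T\ge\frac{4mNT}{L\ell}.\tag{6}$$

*Local algorithms.* Run a $K$-local algorithm on (5), and condition on its coins. A vertex $v\in V(H)$ sees no source term, since $m>K$. If $K\le\ell(r-1)$, it sees twisted terms only for edges inside $B_H(v,r)$. Lemma 3.4 applies to the rotated outputs $Y_v$, and gives

$$\mathbb E[-F_\zeta(X)]\le N(m+1)+\sum_{v\in V(H)}\mathbb E\Big[7\sqrt m\,|Y_v|-\frac{|Y_v|^2}{4\ell}\Big]\le51mN\ell .\tag{7}$$

After averaging over the coins, the same bound holds for some fixed $\zeta$.

*Parameters.* Take $\ell=\lfloor\sqrt{T/(26L)}\rfloor$. Then (7) is less than half of (6). So (gd) fails whenever $K+1\le T/(16L)$ and $K\le\ell(r-1)$. The graph has at most $N(3\ell+m)=O(n^{5/6}\log n)$ vertices, which is at most $n$ when $T_0$ is large. □

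## 4 PŁ ENERGIES AND STATIONARY POINTS

### 4.1 Acceleration without convexity

**Corollary 4.1 (PŁ energies).** *On a $\beta$-padded graph, (pl) is achievable at depth $O(\beta\sqrt\kappa\log(1/\varepsilon))$, for $\kappa\ge1$ and $0<\varepsilon\le1/2$.*

*Proof.* From any state, $T=\lceil\kappa\rceil$ gradient steps remove at least a fraction $1-1/e$ of the gap. One call to CLUSTERMIN at depth $\lceil80\beta\sqrt T\rceil$ therefore multiplies the expected gap by at most $0.7$. Repeat with independent partitions. □

Stationarity needs a further argument. A large energy decrease does not ensure a small gradient, and freezing cluster boundaries can create large gradients there. We instead track how much descent remains available within a given time, and halve that time repeatedly.

**Theorem 4.2 (Stationary points).** *On a $\beta$-padded graph, (st) is achievable at depth $O(\beta\sqrt T)$ for every $T\ge1$. In particular, for $\varepsilon^2\le L\Delta$, depth $O(\beta\sqrt{L\Delta}/\varepsilon)$ gives $\mathbb E\|\nabla F(X)\|^2\le\varepsilon^2$.*

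*Proof.* Divide $F$ by $L$, so that $L=1$. It suffices to obtain the bound $56\Delta/T$ when $T=2^k$ with $k\ge1$.

*Available descent.* For $S>0$ and $\lambda,\eta\ge0$, define

$$J_{S,\lambda,\eta}(\gamma)=\int_0^Se^{-\lambda t}\Big(-\frac{d}{dt}F(\gamma)-\eta\|\dot\gamma\|^2\Big)dt,\qquad\Phi_{S,\lambda,\eta}(x)=\sup_{\gamma(0)=x}J_{S,\lambda,\eta}(\gamma).$$

The value $\Phi$ is nonnegative and nonincreasing in $\eta$. It is also nonincreasing in $\lambda$. To see this, stop $\gamma$ at an exponential time of rate $\lambda'-\lambda>0$. The stopped curve has mean $J_{S,\lambda,\eta}$-value $J_{S,\lambda',\eta}(\gamma)$. Comparison with $\lambda=0$ now gives $\Phi_{S,\lambda,\eta}(x)\le F(x)-F_\star$. Concatenating curves gives

$$\Phi_{2S,\lambda,\eta}(\gamma(0))\ge J_{S,\lambda,\eta}(\gamma)+e^{-\lambda S}\,\Phi_{S,\lambda,\eta}(\gamma(S)).\tag{8}$$

*Parameters.* For $0\le j\le k$, set

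$$S_j=2^{-j}T,\qquad\lambda_j=\frac{2^{j/2}}{8T},\qquad\tau_j=\frac{2^{j/8}}{32\sqrt T}.$$

Let $\eta_0=1$ and $\eta_j=\eta_{j-1}+16\tau_j^2/\lambda_j=\eta_{j-1}+2^{-j/4}/8$. Direct calculation gives

$$\eta_k\le2,\qquad\sum_{j=1}^k\lambda_jS_j\le0.31,\qquad\sum_{j=1}^k\tau_j\le0.38,\qquad(1-\tau_j)e^{-\lambda_jS_j}\ge\frac12 .\tag{9}$$

Write $\Phi_j=\Phi_{S_j,\lambda_j,\eta_j}$ and $J_j=J_{S_j,\lambda_{j-1},\eta_{j-1}}$.

> **HALVEHORIZON.**
> **Initialize:** $X_0=x^0$.
> **For $j=1,\dots,k$:** Toss a shared fair coin. On tails, put $X_j=X_{j-1}$. On heads, draw a fresh partition with $K=\lceil8\beta/\tau_j\rceil$. Each cluster chooses a curve from $X_{j-1}$ that moves only its core and achieves at least $1-\tau_j$ times the supremum of $J_j$ over such curves. Combine these into a curve $\hat y$, and put $X_j=\hat y(S_j)$.
> **Output:** $X_k$.

The total depth is $\sum_j\lceil8\beta/\tau_j\rceil=O(\beta\sqrt T)$.

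*One stage.* Condition on $X_{j-1}=x$, and let $\hat y$ be the curve chosen on heads. Take any curve $\gamma$ from $x$ on $[0,S_j]$, and put

$$p(t)=(1-\tau_j)e^{-(\lambda_j-\lambda_{j-1})t}.$$

By (9), $p\ge1/2$. Since $\lambda_j-\lambda_{j-1}\ge\lambda_j/4$, we have $p'\le-\lambda_j/8$. Lemma 3.2 gives a random core curve $y$ with

$$\mathbb EJ_j(y)\ge(1-\tau_j)J_{S_j,\lambda_j,\eta_{j-1}}(\gamma)-\frac{8\tau_j^2}{\lambda_j}\int_0^{S_j}\|\dot\gamma\|^2dt\ge(1-\tau_j)J_{S_j,\lambda_j,\eta_j}(\gamma).$$

The second inequality uses the definition of $\eta_j$ and the last bound in (9). By (2), $J_j$ is additive over clusters, so $J_j(\hat y)\ge(1-\tau_j)J_j(y)$ for every outcome. Taking the supremum over $\gamma$ yields

$$\mathbb EJ_j(\hat y)\ge(1-\tau_j)^2\Phi_j(x).$$

Apply (8) to $\hat y$ and use monotonicity in $\lambda$ and $\eta$. With $b_j=(1-\tau_j)^2e^{-\lambda_jS_j}$,

$$\Phi_{j-1}(x)\ge b_j\big(\Phi_j(x)+\mathbb E\,\Phi_j(\hat y(S_j))\big)=2b_j\,\mathbb E[\Phi_j(X_j)\mid X_{j-1}=x].$$

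*The output.* By (9), $\prod_{j=1}^kb_j\ge0.62^2e^{-0.31}>1/4$. Hence $\mathbb E\,\Phi_k(X_k)\le4\Delta/T$.

Finally, $S_k=1$, $\lambda_k\le1/8$ and $\eta_k\le2$. For any $x$, put $g=\nabla F(x)$ and test the curve $x-tg/6$. Smoothness gives

$$\Phi_k(x)\ge e^{-1/8}\Big(\frac5{36}-\frac2{36}\Big)\|g\|^2\ge\frac{\|g\|^2}{14}.$$

Thus $\mathbb E\|\nabla F(X_k)\|^2\le56\Delta/T$. □

### 4.2 Where acceleration is optimal and where it is impossible

**Theorem 4.3 (Excluded minors).** *Let $\mathcal G$ contain all paths and exclude a fixed minor. For $T,\kappa$ above an absolute constant and $0<\varepsilon\le1/2$,*

$$K^{\rm gd}_{\mathcal G}(T)=\Theta(\sqrt T),\qquad K^{\rm st}_{\mathcal G}(T)=\Theta(\sqrt T),\qquad K^{\rm pl}_{\mathcal G}(\kappa,\varepsilon)=\Theta\big(\sqrt\kappa\log(1/\varepsilon)\big).$$

*The constants depend only on the excluded minor. The lower bounds already hold for scalar convex quadratics on paths.*

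On planar graphs, therefore, nonconvexity costs only a constant factor in worst-case depth. The next result shows that a degree bound cannot replace the excluded minor.

**Theorem 4.4 (Oracle rates return on large graphs).** *There are absolute constants $T_0,\varepsilon_0>0$ such that, for $T,\kappa\in[T_0,n]$ and $1/n\le\varepsilon\le\varepsilon_0$,*

$$K^{\rm st}_n(T)=\Omega\big(\min\{T,\sqrt{T\log n}\}\big),$$

$$K^{\rm pl}_n(\kappa,\varepsilon)=\Omega\Big(\min\Big\{\kappa\log\tfrac1\varepsilon,\ \sqrt{\kappa\log\tfrac1\varepsilon\,\log n}\Big\}\Big).$$

*Both bounds hold with maximum degree eight and $d=2$.*

The proofs are in Appendix B. Letting $n$ grow in Theorems 3.5 and 4.4 determines all three complexities over the class of all graphs of degree at most eight. They are $\Theta(T)$, $\Theta(T)$ and $\Theta(\kappa\log(1/\varepsilon))$, for $T,\kappa\ge T_0$ and $\varepsilon\le\varepsilon_0$.

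## 5 RELATION TO OPTIMIZATION AND GNN MODELS

**Message-passing networks.** A depth-$K$ network whose energy-dependent inputs are those of Section 2.2 is $K$-local. The lower bounds therefore hold for any width, nonlinearity or training procedure. They also allow positional encodings that depend only on the graph. The upper bounds show that a receptive field of radius $O(\sqrt T\log n)$ contains enough information to compete with $T$ unrolled gradient layers. They do not show that a particular architecture can learn to use it.

**Zero chains.** Oracle bounds use chains in which one coordinate must move before the next has a nonzero derivative. A vertex that knows its own energy term need not wait for that derivative. Theorem 4.4 restores the waiting by spreading each coordinate over an expander. The direction of that coordinate is hidden from every ball of radius $r$ that contains no source.

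## 6 LIMITATIONS

For stationarity, and for PŁ minimization at fixed small accuracy, our bounds on general $n$-vertex graphs differ by a factor of up to $\sqrt{\log n}$. We have not closed this gap. For PŁ minimization it can reach $\log n$ when $\varepsilon$ is polynomially small in $n$.

The algorithms use shared randomness and global optimization within clusters. We prove no corresponding upper bound for deterministic algorithms, bounded messages or polynomial local running time.

## 7 CONCLUSION

With unrestricted local computation and shared randomness, smooth nonconvex graph energies admit a quadratic saving in depth, up to the padding parameter of the graph. The resulting rates are optimal on planar graphs. On bounded-degree graphs of unrestricted size, gradient descent has optimal worst-case depth up to a constant.

## A RELATED WORK

**Optimization on clusters.** Solving pieces of a graph exactly is a classical method (Baker, 1994; Jung & Shah, 2007), and CLUSTERMIN is an instance of it. The usual analysis charges for the terms on the cut. Our contribution to its analysis is the comparison with a trajectory of order $(K/\beta)^2$ gradient steps.

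The closest distributed result is due to Balliu et al. (2025). They find local optima of discrete potential problems in polylogarithmic depth on bounded-degree graphs. Their repeated clustering with increasingly strict improvement thresholds precedes our use of increasing $\lambda_j$ and $\eta_j$. Ding et al. (2026) prove sublinear convergence of cluster-based message passing on nonconvex programs. Shin et al. (2022) prove decay of sensitivity near solutions that satisfy second-order regularity conditions. We know of no earlier square-root depth bound for general smooth or PŁ graph energies.

**Analytic tools.** Square-root depth for linear diffusion goes back to the Chebyshev expansion of Carne (1985). Lemma 3.2 plays the role of the IMS localization formula for quadratic forms (Cycon et al., 1987), with stopping times in place of multiplicative cutoffs. Distance to a random cluster boundary was used by Rao (1999). The functional $J$ is a form of the weighted energy-dissipation functional (Mielke & Stefanelli, 2011), whose value function is studied by Rossi et al. (2019).

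**Lower bounds.** The decentralized bounds of Sun & Hong (2019) and Bai et al. (2024) concern consensus problems and restricted first-order algorithms. Our bounds allow arbitrary local computation. Indistinguishability on high-girth graphs follows Linial (1992), and hiding a solution by random vertex rotations is familiar from synchronization problems. The chain in Appendix B.2 is a variant of that of Yue et al. (2023). Appendix B.1 applies the two-orientation argument of Anonymous (2027) to a version of Nesterov's quadratic.

## B DETAILED PROOFS

The PŁ inequality and Proposition 2.1 give two reductions, valid for every graph class:

$$K^{\rm st}_{\mathcal G}(T)\ge K^{\rm pl}_{\mathcal G}(2\varepsilon T,\varepsilon),\qquad K^{\rm gd}_{\mathcal G}(T)\ge K^{\rm pl}_{\mathcal G}(T/2,\,0.6).\tag{10}$$

For the first, (st) implies expected gap at most $\kappa\Delta/(2T)$. For the second, $\kappa=T/2$ gives $\delta_T\ge(1-e^{-2})\Delta\ge0.8\Delta$.

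### B.1 Proof of Theorem 4.3

The upper bounds follow from Theorems 3.3 and 4.2 and Corollary 4.1, since $\beta$ is bounded.

For $\kappa\ge20$, put $q=1-\sqrt{5/\kappa}$, $\mu=(1-q)^2/q$ and $a=(1-q)/q$. On the path with $n$ vertices, take $x^0=0$ and

$$F_\sigma(x)=\frac12\sum_{i<n}(x_i-x_{i+1})^2+\frac\mu2\|x\|^2+\frac{1-q}{2}x_n^2-\sigma ax_1,\qquad\sigma=\pm1 .$$

This energy is 5-smooth and $\mu$-strongly convex with $\mu\ge5/\kappa$, so it is $\kappa$-PŁ. Substitution shows that its minimizer is $x_i^\star=\sigma q^{i-1}$. Thus $\Delta=a/2$, and the gap is the quadratic part evaluated at $x-x^\star$.

For fixed coins, outputs at vertices $i\ge K+2$ do not depend on $\sigma$. The average of $(s-\sigma t)^2$ over $\sigma$ is at least $t^2$. Applying this to the hidden vertex and edge terms bounds the mean gap below by

$$\frac12\sum_{i=K+2}^{n-1}\big(\mu+(1-q)^2\big)q^{2i-2}=\Delta\,(q^{2K+2}-q^{2n-2}).$$

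Since $n$ is arbitrary, (pl) requires $q^{2K+2}\le\varepsilon$. As $q\ge e^{-2(1-q)}$, we get $K+1\ge\frac14\sqrt{\kappa/5}\,\log(1/\varepsilon)$ for every $\varepsilon\in(0,1)$. This and (10) prove the three lower bounds. □

### B.2 A PŁ chain

Define $\nu(0)=0$, with $\nu'(t)=t$ for $t\le1/2$ and $\nu'(t)=|1-t|$ for $t\ge1/2$. Then $\nu'$ is 1-Lipschitz, $\nu(1)=1/4$, $\nu'(1)=0$, and $t^2/8\le\nu(t)\le t^2/2$.

For integers $k\ge2$ and $m\ge1$, put $\rho=\sqrt{1-1/k}$ and

$$f(z)=\sum_{i=1}^m\Big[\frac1{64}(z_i-\rho z_{i-1})^2+\rho^{2i}\nu(1-z_i/\rho^i)\Big],\qquad z_0=1 .$$

Its minimum is zero, attained at $z_i=\rho^i$, and

$$f(z)\ge\frac18\sum_{i=1}^m(z_i-\rho^i)^2,\qquad f(0)\le\frac12\sum_{i=1}^m\rho^{2i}.\tag{11}$$

**Lemma B.1.** *For every $z$, $f(z)\le Ck\|\nabla f(z)\|^2$.*

*Proof.* Put $t_i=1-z_i/\rho^i$, and use the inner product $\langle s,t\rangle_\rho=\sum_{i=1}^m\rho^{2i}s_it_i$. Define

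$$(Mt)_i=(t_i-t_{i-1})+\rho^2(t_i-t_{i+1}),\qquad t_0=0,\quad t_{m+1}=t_m .$$

The operator $M$ is self-adjoint, and $\langle t,Mt\rangle_\rho=\sum_i\rho^{2i}(t_i-t_{i-1})^2$. Hence $0\preceq M\preceq4I$. With $g=\nu'(t)+Mt/32$, we have $\|\nabla f(z)\|=\|g\|_\rho$.

Write $t=s+e$, where $s_i=\mathbf 1\{t_i\ge1/2\}$. Then $|\nu'(t_i)|=|e_i|$. Set

$$\Gamma^2=\langle s,Ms\rangle_\rho,\qquad h=\nu'(t)+Ms/32 .$$

Where $s_i=1$, we have $\nu'(t_i)\ge0$ and $(Ms)_i\in\{0\}\cup[1/2,2]$. At these indices, $(32h_i)^2\ge(Ms)_i/2$. Summing with weights $\rho^{2i}$ gives $\Gamma\le32\sqrt2\,\|h\|_\rho$. Since $\|Ms\|_\rho\le2\Gamma$,

$$\|e\|_\rho\le\|h\|_\rho+\Gamma/16\le4\|h\|_\rho .$$

Now $\|g-h\|_\rho\le\|e\|_\rho/8\le\|h\|_\rho/2$. Therefore $\|e\|_\rho+\Gamma\le C\|g\|_\rho$.

If $s\ne0$ and $j$ is its first nonzero index, then $\|s\|_\rho^2\le\rho^{2j}/(1-\rho^2)\le k\Gamma^2$. In all cases,

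$$f(z)\le C\|t\|_\rho^2\le C(\|e\|_\rho^2+k\Gamma^2)\le Ck\|g\|_\rho^2.\qquad\square$$

### B.3 Proof of Theorem 4.4

*An invariant potential.* Put $\psi(s)=\nu(1-s)-1/4$. For complex $z\ne0$, define

$$\chi(z)=\frac{1+2\cos(2\arg z)}3,\qquad\Psi(z)=\frac14+\sum_{\omega^3=1}\chi(\omega z)\,\psi(\operatorname{Re}\omega z),$$

and set $\Psi(0)=1/4$. This function is invariant under conjugation and under multiplication by cube roots of unity. For real $s$, only the summand $\omega=1$ survives, so $\Psi(s)=\nu(1-s)$.

The first and second derivatives of $\chi$ are $O(|z|^{-1})$ and $O(|z|^{-2})$. Also $|\psi(s)|\le s^2/2$, $|\psi'(s)|\le|s|$, and $\psi'$ is 1-Lipschitz. By the product rule, $\nabla\Psi$ is locally $C$-Lipschitz away from zero and tends to zero there. It is thus $C$-Lipschitz on $\mathbb C$.

*The strip.* On the Cartesian product $P_m\square H$ of the $m$-vertex path with $H$, let $v$ own the vertices $(i,v)$. With $y_{0,v}=1$, define

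$$U(y)=\sum_v\sum_{i=1}^m\Big[\frac1{64}|y_{i,v}-\rho y_{i-1,v}|^2+\rho^{2i}\Psi(y_{i,v}/\rho^i)\Big].$$

This is $L_0$-smooth for an absolute constant $L_0\ge1$. Put $F(y)=U(y)+L_0\sum_iQ(y_i)$, where $y_i$ is the $i$th layer.

Apply $\Pi$ in each layer, and write $y^\perp=y-\Pi y$. By symmetry, $\nabla U(\Pi y)$ is real and constant on each layer, so it is orthogonal to $y^\perp$. Real constants lie in the kernel of $Q$. Smoothness and (4) therefore give

$$\frac12\|y^\perp\|^2\le F(y)-F(\Pi y)\le C\|y^\perp\|^2,\qquad\langle\nabla F(y),y^\perp\rangle\ge\|y^\perp\|^2 .$$

It follows that $\|y^\perp\|\le\|\nabla F(y)\|$ and $\|\nabla F(\Pi y)\|\le C\|\nabla F(y)\|$.

If $z_i$ is the value of $\Pi y$ on layer $i$, then $F(\Pi y)=Nf(z)$ and $\|\nabla F(\Pi y)\|^2=N\|\nabla f(z)\|^2$. Lemma B.1 and (11) show that $F_\star=0$ and

$$\frac18\sum_{i,v}|y_{i,v}-\rho^i|^2\le F(y)\le Ck\|\nabla F(y)\|^2,\qquad F(0)\le\frac N2\sum_{i\ge1}\rho^{2i}.\tag{12}$$

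*Subdivision.* Each edge of the strip carries a term $\frac w2|y_a-Ry_b|^2$. Here $w\in\{1/32,2L_0\}$, and $R$ is multiplication by $\rho$ or conjugation. Subdivide the edge into $\ell$ edges, and give the new vertices the owner of $a$. Replace the term by

$$\frac{w\ell}2\sum_{s=1}^\ell|\xi_s-\xi_{s-1}|^2,\qquad\xi_0=y_a,\quad\xi_\ell=Ry_b,$$

where $\xi_1,\dots,\xi_{\ell-1}$ are the new variables. The resulting energy $\widetilde F$ is $C\ell$-smooth.

Let $e_s$ be the deviation of $\xi_s$ from linear interpolation between the endpoints. Since $e_0=e_\ell=0$, the cross terms vanish, and

$$\widetilde F=F(y)+\mathcal R(e),\qquad\mathcal R(e)=\sum_{\text{edges}}\frac{w\ell}2\sum_s|e_s-e_{s-1}|^2 .$$

The inequality $\sum_s|e_s|^2\le\ell^2\sum_s|e_s-e_{s-1}|^2$ makes $\mathcal R$ strongly convex with modulus at least $1/(32\ell)$. Its gradient consists of the partial derivatives of $\widetilde F$ in the new variables. Thus $\mathcal R\le C\ell\|\nabla\widetilde F\|^2$.

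Changing $y$ by $h$ with $e$ fixed changes the full state by at most $C\sqrt\ell\,\|h\|$. Hence $\|\nabla F(y)\|^2\le C\ell\|\nabla\widetilde F\|^2$. By (12), $\widetilde F\le Ck\ell\|\nabla\widetilde F\|^2$. So $\widetilde F$ is $C_2k\ell^2$-PŁ for an absolute constant $C_2$. Its minimum is zero, and its initial gap is $\Delta=F(0)$.

*Indistinguishability.* Let $1\le j\le r$ and $m=j+k$. Rotate $\widetilde F$ as in (5), run a $K$-local algorithm with $K<j\ell$, and fix its coins.

Source terms occur only at the vertices $(1,v)$. A vertex $(i,v)$ with $i>j$ sees none of them. It sees twisted terms only for edges inside $B_H(v,j)$. By Lemma 3.4, its rotated output has mean zero, so $\mathbb E|Y_{i,v}-\rho^i|^2\ge\rho^{2i}$. Using (12), $\widetilde F\ge F$ and $1/4\le\rho^{2k}\le1/2$, we obtain

$$\frac{\mathbb E\,\widetilde F_\zeta(X)}{\Delta}\ge\frac14\rho^{2j}(1-\rho^{2k})\ge\frac18\,4^{-j/k}.\tag{13}$$

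After averaging over the coins, this bound holds for some fixed $\zeta$.

*Parameters.* Put $\Lambda=\log(1/\varepsilon)\le\log n$, and choose

$$k=\Big\lfloor\min\Big\{\frac\kappa{C_2},\frac{2\log n}\Lambda\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\sqrt{\frac{\kappa}{C_2k}}\Big\rfloor,\qquad j=\Big\lfloor\frac{c_1k\Lambda}2\Big\rfloor .$$

For small $\varepsilon_0$ and large $T_0$, we have $k\ge2$, $\ell\ge1$ and $1\le j\le r$. The energy is $\kappa$-PŁ. Its graph has degree at most eight and $O(N\ell(j+k))=O(n^{5/6}\log n)$ vertices, which is at most $n$.

Since $c_1\le1/2$, the right side of (13) is at least $\sqrt\varepsilon/8>\varepsilon$. Therefore

$$K^{\rm pl}_n(\kappa,\varepsilon)\ge j\ell=\Omega(\Lambda\sqrt{\kappa k})=\Omega\big(\min\{\kappa\Lambda,\sqrt{\kappa\Lambda\log n}\}\big).$$

The stationarity bound follows from (10) with $\varepsilon=\varepsilon_0$, after enlarging $T_0$. □
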